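# $k$-TETS AND MODEL FIT FOR MIXTURES OF GENERAL MARKOV MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Allman and Rhodes showed that if every quartet marginal of an array fits the general Markov model with nondegenerate parameters, then one tree and one choice of parameters fit them all. We ask whether this persists, with larger sets of taxa in place of quartets, for mixtures of $r$ classes whose Markov matrices are positive and non-singular. When the tree is given, it does. There is a $k$, depending only on $r$, such that $r$-class fits on all $k$-taxon subtrees yield a unique $r$-class distribution on the whole tree with the same $k$-taxon marginals. Neither genericity nor identifiability is assumed. When the tree is not given, the statement fails for every large $k$, provided there are $\kappa\ge4$ states and $r\ge2\kappa+3$ classes. We construct distributions each of whose $k$-taxon marginals is an $r$-class mixture on a single tree, although any general Markov mixture having all these marginals, on any trees, needs more than $\max\{r,\ r^2/(11\kappa)\}$ classes.

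## 1. Introduction

Large phylogenies are often studied through small subsets of their taxa. One fits a model to each subset and hopes that the separate fits describe a single evolutionary process. For distances, the 4-point condition [Bun71] justifies this hope.

Allman and Rhodes [AR04] proved an analog for the general Markov model. If every quartet marginal of an array arises from suitably nondegenerate parameters, then all of them arise from one $n$-taxon tree with one choice of parameters. They also showed that triads are not enough, although triads identify parameters already known to exist [Cha96]. Their broader question was how far the examination of $k$ taxa at a time can ensure that a model fits. They singled out rate variation across sites as the important feature that their model omits.

Rate variation, and heterogeneity of many other kinds, is usually modeled by a mixture of several classes of sites. Much is now known about the identifiability of mixtures [AR06, RS12, MR12, KS25], and identifiability of their trees can be reduced to small sets of taxa [MMS08, Sul12]. Those results begin with a distribution assumed to come from the model. Conditions for a distribution to come from the model have been found in the unmixed non-singular case [ART14]. We know of no earlier result deciding whether local fits of a phylogenetic mixture imply a global one.

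The proof in [AR04] does not carry over. It matches parameters on overlapping subtrees by means of their uniqueness. A mixture may have many decompositions into classes, and may even fit several trees [MS07, ARS12].

We find that these two kinds of ambiguity have opposite effects. Call a class *regular* if its root distribution is positive and its Markov matrices are positive and non-singular. This includes every continuous-time process with a positive root distribution, irreducible rate matrices and positive edge lengths. It excludes a class of invariable sites.

Ambiguity in the classes turns out to be harmless. Theorem 6 gives a number $k(r)$ with the following property. If every $k(r)$-taxon marginal is a mixture of $r$ regular classes on the subtree induced from a given tree $T$, then one such mixture on $T$ has all these marginals. Our value of $k(r)$ is very large, but it does not depend on the tree, the number of taxa, or the number of states.

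Ambiguity in the tree is another matter. For $\kappa\ge4$ states and $r\ge2\kappa+3$, Corollary 13 shows that the corresponding statement with an unknown tree fails for all large $k$. For DNA, for instance, and any $k\ge120$, there is a mixture of 12 classes on one tree whose marginal on every $k$ taxa is a mixture of 11 regular classes on one tree. Yet no mixture of 11 classes has all of these marginals, even if its classes may use different trees and singular matrices. The gap grows quadratically with $r$. In this range, then, mixtures have no analog of the 4-point condition.

The idea of the construction is as follows. A Markov random field on a cycle becomes a mixture on a tree when one edge is cut, as in Pearl's cutset conditioning [Pea88]. In our examples, cutting a short edge multiplies the number of classes by $\kappa$, while cutting a long edge adds only $2\kappa$ classes. All the edges are short. However, any $k$ taxa miss a long arc of the cycle, and in their marginal this arc acts as one long edge. Different subsets thus obtain their savings from incompatible trees.

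Failures of local certification are known for other problems, including perfect phylogeny on subsets of characters [vIJK19] and non-negative rank on submatrices [Moi12]. The saving at a long edge is akin to the strict submultiplicativity of tensor rank [CJZ18]. Our proofs do not use those results.

## 2. Notation and Terminology

Trees are unrooted, with leaves labeled by the taxa and internal vertices of valence 3. There are $\kappa\ge2$ states. A *pattern* assigns a state to each taxon, and an *array* is a real function on patterns. As in [AR04], a *$k$-tet* is a set $K$ of $k$ taxa, $T_K$ is the tree it induces, and $X_K$ is the marginal of the array $X$ on $K$. A matrix is *positive* if all its entries are. We write $I$ for the identity matrix and $J$ for the all-ones matrix.

**Definition.** Direct the edges of a tree $T$ arbitrarily, and place a $\kappa\times\kappa$ matrix $M_{vw}$ on each edge $v\to w$. Summing over the states of the internal vertices gives the array
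$$P(x)=\sum\ \prod_{v\to w}M_{vw}(x_v,x_w).\tag{1}$$
We call $P$ a *tree array* if all the matrices are non-negative, and *regular* if they are all positive and non-singular. A *regular $r$-mixture on $T$* is a sum of $r$ regular arrays on $T$.

Mixing weights are thus absorbed into the summands. A regular $r$-mixture is also a regular $(r+1)$-mixture, since a summand can be halved.

A *rectangle* for a split $A|B$ of the taxa is the product of a set of patterns on $A$ with a set of patterns on $B$. We will use the following standard facts without further comment.

**Lemma 1.**

*(a) The non-zero tree arrays are the positive multiples of general Markov distributions with stochastic parameters. The regular ones correspond to positive root distributions and positive non-singular Markov matrices. In particular, for fixed taxa and fixed $q$, the probability distributions that are sums of $q$ tree arrays form a compact set.*

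*(b) Allowing internal vertices of valence 2 in (1), or positive weights on the states at vertices, yields no new tree arrays or regular arrays. Marginals of tree arrays are tree arrays, and marginals of regular arrays are regular on the induced trees. Fixing the states of some taxa in a tree array gives a tree array on the others.*

*(c) For the split given by any edge of its tree, the support of a tree array is a union of at most $\kappa$ rectangles.*

*(d) Every positive matrix is a sum of $\kappa$ positive matrices of rank one.*

*Proof.* For (a), direct the edges away from a leaf and work toward that leaf. Divide each row of a matrix by its sum, and move this factor into the corresponding column of the preceding matrix, or finally into the root vector. A zero row is replaced by any probability vector, with factor 0.

For (b), a weight can be absorbed into an incident edge, and a vertex of valence 2 can be removed by multiplying two matrices. Summing over or fixing the state of a leaf leaves a non-negative weight at its neighbor, which is positive in the regular case.

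For (c), separate the terms of (1) by the state at one end of the edge. For (d), write the matrix as $A=\big(A(I+\epsilon J)^{-1}\big)(I+\epsilon J)$. Both factors are positive for small $\epsilon>0$. □

## 3. Chains, Types, and Linear Relations

Since the classes of a mixture need not be identifiable, we need a substitute for uniqueness. We obtain it by studying a tree along one long path.

Fix a path between two leaves of $T$, with internal vertices $v_1,\dots,v_L$. Deleting the edges $v_iv_{i+1}$ partitions the taxa into *blocks* $B_1,\dots,B_L$. The two end blocks contain at least two taxa each. Let $V_i$ be the space of arrays on $B_i$, and let $\mu_i$ denote summation over the taxa in $B_i$. A linear map defined on some blocks is understood to act as the identity on the others.

**Definition.** A *chain* is an array
$$P=\sum_{u_1,\dots,u_L}\ \prod_{i=1}^{L-1}M_i(u_i,u_{i+1})\ e_1(u_1)\otimes\cdots\otimes e_L(u_L),$$
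where the $M_i$ are positive and non-singular, and for each $i$ the $\kappa$ *emission vectors* $e_i(u)\in V_i$ are linearly independent, each with entries summing to 1.

A regular array on $T$ is a chain. Take $e_i(u)$ to be the distribution on $B_i$ given state $u$ at $v_i$. These vectors are independent because their marginals on any one taxon form a non-singular matrix.

Likewise, regular arrays are chains on the trees obtained by deleting one taxon, or some of the blocks $B_2,\dots,B_{L-1}$. We then retain the numbering and skip any missing positions. Applying $\mu_i$ to a chain, for $1<i<L$, removes position $i$ and multiplies the two adjacent matrices. Unless stated otherwise, an interval $[a,b]$ satisfies $1<a<b<L$ and contains no missing position.

For any array $Y$, let $U_{a,b}(Y)\subseteq V_a\otimes\cdots\otimes V_b$ be the span of the slices obtained by fixing the states of all taxa outside $B_a,\dots,B_b$. For a chain $P$, put
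$$G_{a,b}(s,t)=\sum_{\substack{u_a,\dots,u_b\\ u_a=s,\ u_b=t}}\ \prod_{i=a}^{b-1}M_i(u_i,u_{i+1})\ e_a(u_a)\otimes\cdots\otimes e_b(u_b).$$
Then
$$P=\sum_{s,t}\alpha(s)\otimes G_{a,b}(s,t)\otimes\beta(t),\tag{2}$$
where $\alpha(s)$ and $\beta(t)$ are the parts of the chain before and after the interval. Each of the families $\alpha$ and $\beta$ is linearly independent, by independence of the emission vectors and non-singularity of the matrices. Hence the $\kappa^2$ independent vectors $G_{a,b}(s,t)$ form a basis of $U_{a,b}(P)$. In particular, this space is unchanged when an interior block outside $[a,b]$ is summed out.

**Definition.** The *type* of a chain $P$ at position $i$ is the space $\tau_i(P)=U_{i-1,i+1}(P)$.

**Lemma 2.** *Let $P$ and $Q$ be chains.*

*(a) The type $\tau_i(P)$ determines the set of emission vectors of $P$ at $i-1$.*

*(b) If $b\ge a+2$, the types $\tau_i(P)$ for $a<i<b$ determine $U_{a,b}(P)$.*

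*(c) If $\tau_i(P)\ne\tau_i(Q)$, then $U_{i-3,i+3}(P)\cap U_{i-3,i+3}(Q)=0$.*

*(d) The map $\mu_i$ is injective on $\tau_i(P)$.*

*Proof.* (a) We show that the emission vectors are exactly the vectors $x$ with entry sum 1 such that $x\otimes z\in\tau_i(P)$ for some $z\neq0$. They clearly have this property. Conversely, write such an $x\otimes z$ in coordinates given by the emission vectors:
$$x(s)z(u,t)=c(s,t)M_{i-1}(s,u)M_i(u,t).$$
Choose $t$ with $z(\cdot,t)\ne0$. Whenever $x(s)\neq0$, row $s$ of $M_{i-1}$ is proportional to the vector $\big(z(u,t)/M_i(u,t)\big)_u$. By non-singularity, this holds for only one $s$.

(b) Consider a linear combination of the vectors $e_a(u_a)\otimes\cdots\otimes e_b(u_b)$, and divide its coefficients by $\prod_{j=a}^{b-1} M_j(u_j,u_{j+1})$. The combination lies in $U_{a,b}(P)$ exactly when the quotient is independent of each of $u_{a+1},\dots,u_{b-1}$. Therefore
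$$U_{a,b}(P)=\bigcap_{a<i<b}V_a\otimes\cdots\otimes V_{i-2}\otimes\tau_i(P)\otimes V_{i+2}\otimes\cdots\otimes V_b.$$

(c) It suffices to show that $U_{i-1,i+1}(y)=\tau_i(P)$ for every non-zero $y=\sum c(s,t)G_{i-3,i+3}(s,t)$. The inclusion $\subseteq$ is clear. Suppose $c(s_0,t_0)\ne0$. To the four outer blocks, apply functionals extracting the coefficients of $e_{i-3}(s_0)$, $e_{i-2}(s)$, $e_{i+2}(t)$ and $e_{i+3}(t_0)$. By positivity, the result is a non-zero multiple of
$$\sum_{s',t'}M_{i-2}(s,s')\,M_{i+1}(t',t)\,G_{i-1,i+1}(s',t').$$
By non-singularity, these vectors span $\tau_i(P)$ as $s$ and $t$ vary.

(d) The images $(M_{i-1}M_i)(s,t)\,e_{i-1}(s)\otimes e_{i+1}(t)$ of the basis vectors are independent. □

The next two proofs annihilate summands one at a time, using disjoint sets of variables. This device is familiar from polynomial identity testing; see for instance [SV15].

**Lemma 3.** *Let $Z$ be a linear combination of $q$ chains. If $\mu_iZ=0$ for $q$ positions $i$ whose intervals $[i-1,i+1]$ are disjoint, then $Z=0$.*

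*Proof.* Assign to each chain $P_j$ its own position $i_j$. By Lemma 2(d), there is a linear map on the three blocks around $i_j$ that is zero on $\tau_{i_j}(P_j)$ and is the identity on $\ker\mu_{i_j}$. These maps commute. Their product fixes $Z$ and annihilates every $P_j$. □

The following lemma plays the role for chains that the splitting theorem of Lovitz and Petrov [LP23] plays for product tensors.

**Lemma 4.** *Suppose $\sum_{j=1}^qc_jP_j=0$ for chains $P_j$, and let $A\subset\{1,\dots,q\}$. Suppose that whenever $j\in A$ and $l\notin A$, there are at least $13q$ intervals $[i-3,i+3]$ with $\tau_i(P_j)\ne\tau_i(P_l)$. Then $\sum_{j\in A}c_jP_j=0$.*

*Proof.* Assume that $Z=\sum_{j\in A}c_jP_j=-\sum_{l\notin A}c_lP_l$ is non-zero. We successively apply linear functionals on disjoint intervals of seven positions, so that $Z$ stays non-zero and each step annihilates at least one more chain.

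Suppose $t\ge0$ steps have turned $Z$ into $Z'\ne0$. Then some $P_j$ with $j\in A$ and some $P_l$ with $l\notin A$ have not been annihilated, so $t<q$. Each interval already used meets at most 13 intervals of seven positions. Hence some $[a,b]=[i-3,i+3]$ is disjoint from all of them and has $\tau_i(P_j)\ne\tau_i(P_l)$.

By Lemma 2(c), the non-zero space $U_{a,b}(Z')$ is not contained in both $U_{a,b}(P_j)$ and $U_{a,b}(P_l)$. So some functional vanishes on one of the latter two spaces but not on the former. This functional provides a further step. The process therefore never ends, which is impossible with only $q$ chains. □

Finally, we need to restore a missing block by a map that is linear and also preserves regularity.

**Lemma 5.** *Let $a<a'<d<b$. Let $P$ be a regular array on $T$ with one interior block outside $[a,b]$ deleted. There is a linear map*
$$\Phi:\bigotimes_{a\le i\le b,\ i\ne d}V_i\longrightarrow\bigotimes_{a\le i\le b}V_i$$
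*such that:*

*(i) $\Phi\mu_d$ is the identity on $U_{a,b}(P)$;*

*(ii) if $Q$ is a regular array on $T$ with $B_d$ deleted, having the same sets of emission vectors as $P$ at $a$, $a'$ and $b$, then $\Phi Q$ is a regular array on $T$.*

*Proof.* We use the emission vectors and matrices of $P$. Let $\phi_{st}$ be a product functional that extracts the coefficients of $e_a(s)$, $e_{a'}(1)$ and $e_b(t)$, and sums over the other blocks. Put $N=M_a\cdots M_{a'-1}$ and $N'=M_{a'}\cdots M_{b-1}$, and define
$$\Phi(y)=\sum_{s,t}\frac{\phi_{st}(y)}{N(s,1)N'(1,t)}\,G_{a,b}(s,t).$$
The value of $\phi_{st}$ on $\mu_dG_{a,b}(s',t')$ is $N(s,1)N'(1,t)$ if $(s',t')=(s,t)$, and zero otherwise. This proves (i).

For (ii), permute the states of $Q$ at $v_a,v_{a'},v_b$ so that its emission vectors there agree in order with those of $P$. Write $Q$ as in (2), skipping position $d$, with outer parts $\alpha_Q$ and $\beta_Q$. Let $N_Q,N'_Q$ be its matrix products corresponding to $N,N'$. Then
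$$\Phi Q=\sum_{s,t}\frac{N_Q(s,1)}{N(s,1)}\cdot\frac{N_Q'(1,t)}{N'(1,t)}\ \alpha_Q(s)\otimes G_{a,b}(s,t)\otimes\beta_Q(t).$$
This array uses the matrices of $P$ on the path from $v_a$ to $v_b$ and on the subtrees hanging from it. It uses the matrices of $Q$ elsewhere, and has positive weights at $v_a$ and $v_b$. It is therefore regular. □

## 4. $k$-tets and Compatible Mixture Recovery

Put $L(r)=40000\,r^6$ and $k(r)=2^{L(r)}$. We have not tried to optimize these values.

**Theorem 6.** *Let $\kappa\ge2$, $r\geq 1$ and $n\ge k\ge k(r)$. Let $T$ be an $n$-taxon tree, and let $X$ be an array such that $X_K$ is a regular $r$-mixture on $T_K$ for every $k$-tet $K$. Then there is a unique array $X'$ that is a regular $r$-mixture on $T$ and satisfies $X'_K=X_K$ for every $k$-tet $K$.*

*If $T$ is a caterpillar, it suffices that $k\ge L(r)+2$.*

One cannot conclude that $X'=X$, because of the checkerboard arrays of [AR04]. Nor need the individual classes of $X'$ be unique.

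When no tree is given, the theorem shows that a conflict among trees is the only possible obstruction.

**Corollary 7.** *Let $n\ge k\ge k(r)$, and suppose each $k$-tet marginal of $X$ is a regular $r$-mixture on some tree. There is a regular $r$-mixture on an $n$-taxon tree with all these marginals if, and only if, the $k$-tet trees can be chosen to agree on their common quartets. Such a choice exists if, for some $j$ with $4\le j<k$, no $j$-tet marginal of $X$ is a regular $r$-mixture on two different trees.*

*Proof.* Necessity is clear. A choice of a tree for every quartet is induced by one tree as soon as this is true on every five taxa [BD86]. So $k$-tet trees that agree on quartets are induced by one tree, and Theorem 6 applies.

For the last claim, two $j$-tets differing in one taxon lie in a common $k$-tet, so their unique trees agree on common quartets. Any two $j$-tets containing a given quartet are linked by such exchanges, keeping that quartet throughout. Hence all the $k$-tet trees containing the quartet agree on it. □

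The final hypothesis is a mild one. By [RS12, Theorem 1.1], a generic $r$-class mixture on a $j$-taxon tree determines that tree when $r<\kappa^{\lceil j/4\rceil-1}$.

The substance of Theorem 6 is the following inductive step.

**Proposition 8.** *Suppose $T$ has a path between leaves with $L\ge L(r)$ internal vertices. For each proper subset $S$ of the taxa with $|S|\geq 2$, let $X_S$ be a regular $r$-mixture on $T_S$, and suppose these arrays are consistent under marginalization. Then exactly one regular $r$-mixture on $T$ has all these marginals.*

*Proof.* We use the notation of Section 3. Let
$$\mathcal I=\{3,6,\dots,6r+3\},\qquad W=[6r+7,\ L-4].$$
Uniqueness follows from Lemma 3 with $q=2r$, using positions in $\mathcal I$.

For each $i\in\mathcal I$, write the given array on the complement of $B_i$ as the sum of a family $\mathcal D_i$ of $r$ regular arrays. The disjoint union $\mathcal D$ of these families has at most $3r^2$ members.

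*Step 1: choosing a block to restore.* For $P,P'\in\mathcal D$, let $\delta(P,P')$ count the positions of $W$ at which their types differ. Join $P$ to $P'$ when $\delta(P,P')\le111r^2$, and call the components of this graph *clusters*. Summing over the edges of a spanning forest shows that there are fewer than $333r^4$ positions of $W$ at which some cluster has more than one type.

Now $|W|\ge333r^4\cdot113r^2$. Hence $W$ contains an interval
$$W_0=[d-56r^2,\ d+56r^2]$$
at each position of which every cluster has a single type. Write the given array on the complement of $B_d$ as the sum of a family $\mathcal Q$ of $r$ regular arrays.

*Step 2: assigning the members of $\mathcal Q$ to clusters.* Let $W'=\{j\in W:|j-d|>3\}$, and let $\delta'$ count differences of type in $W'$. It is defined on $\mathcal D\cup\mathcal Q$ and satisfies the triangle inequality. On $\mathcal D$ we have $\delta\le\delta'+7$.

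For $i\in\mathcal I$, consistency gives
$$\sum_{P\in\mathcal D_i}\mu_dP=\sum_{Q\in\mathcal Q}\mu_iQ.\tag{3}$$
Let $\Gamma_i$ be the graph on $\mathcal D_i\cup\mathcal Q$ that joins two arrays when $\delta'<26r$. The marginalizations in (3) do not affect types in $W'$. So by Lemma 4 with $q=2r$, equation (3) holds separately on each component of $\Gamma_i$. Since the arrays are positive, every component meets both $\mathcal D_i$ and $\mathcal Q$.

A spanning forest of $\Gamma_i$ has fewer than $2r$ edges. Thus there is a set $E_i\subset W'$ of fewer than $52r^2$ positions such that, at every other position of $W'$, each component of $\Gamma_i$ has a single type.

Fix $Q\in\mathcal Q$. Suppose $P\in\mathcal D_i$ lies in its component of $\Gamma_i$, and $P'\in\mathcal D_{i'}$ lies in its component of $\Gamma_{i'}$, where possibly $i=i'$. Then
$$\delta(P,P')\le52r^2+52r^2+7\le111r^2.$$
All such arrays therefore belong to one cluster, and we add $Q$ to that cluster. Each component of each $\Gamma_i$ now lies within a cluster. Consequently, for every cluster $\mathcal C$ and every $i\in\mathcal I$,
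$$\sum_{P\in\mathcal D_i\cap\mathcal C}\mu_dP=\sum_{Q\in\mathcal Q\cap\mathcal C}\mu_iQ.\tag{4}$$

*Step 3: restoring the block.* The set $W_0\cap W'$ has at least $52r^2+1$ positions on each side of $d$. We can thus choose positions $i_1<i_2<d<i_3$ in it that avoid $E_3$. Put $a=i_1-1$, $a'=i_2-1$ and $b=i_3-1$.

Consider a cluster $\mathcal C$. By Step 1 and Lemma 2(b), all members of $\mathcal D\cap\mathcal C$ have the same space $U_{a,b}$. At $i_1,i_2,i_3$, each $Q\in\mathcal Q\cap\mathcal C$ has the same types as some member of $\mathcal D_3\cap\mathcal C$, and hence as all members of $\mathcal D\cap\mathcal C$. By Lemma 2(a), it shares their emission vectors at $a,a',b$.

Let $\Phi_{\mathcal C}$ be the map given by Lemma 5 for any member of $\mathcal D\cap\mathcal C$. Then
$$Y=\sum_{\mathcal C}\ \sum_{Q\in\mathcal Q\cap\mathcal C}\Phi_{\mathcal C}Q$$
is a regular $r$-mixture on $T$. For $i\in\mathcal I$, the maps $\mu_i$ and $\Phi_{\mathcal C}$ act on disjoint blocks, so (4) gives
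$$\mu_iY=\sum_{\mathcal C}\ \sum_{P\in\mathcal D_i\cap\mathcal C}\Phi_{\mathcal C}\mu_dP=\sum_{P\in\mathcal D_i}P.\tag{5}$$
Thus $Y$ has the prescribed marginal on the complement of each of these $2r+1$ blocks.

*Step 4: the remaining marginals.* Let $S$ omit a single taxon. Then $Z=Y_S-X_S$ is a linear combination of $2r$ chains. For at least $2r$ positions $i\in\mathcal I$, the blocks $B_{i-1},B_i,B_{i+1}$ avoid the omitted taxon. For these, $\mu_iZ=0$ by (5) and consistency. Lemma 3 gives $Z=0$. □

*Proof of Theorem 6.* We show by induction on $|S|\ge k$ that there is a unique regular $r$-mixture on $T_S$ agreeing with $X$ on the $k$-tets in $S$. The case $|S|=k$ is the hypothesis.

Let $|S|>k$. On the proper subsets of $S$ with at least $k$ taxa, use the arrays supplied by induction. On smaller subsets, use the marginals of $X$. These arrays are consistent, by the uniqueness in the inductive hypothesis. For the same reason, any solution on $S$ must have them as its marginals.

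A tree with at least $2^{L(r)}$ leaves has a path between leaves with at least $L(r)$ internal vertices. So does a caterpillar with at least $L(r)+2$ leaves. Proposition 8 completes the induction. □

**Remark.** Some growth of $k$ with $r$ is unavoidable. On any $k$-taxon tree, regular arrays approximate each of the $\kappa^k$ point masses. A given positive array has positive coordinates in a basis of sufficiently good approximations, so it is a regular $\kappa^k$-mixture. Thus if $r\ge\kappa^k$, every positive $X$ has regular $r$-mixtures as its $k$-tet marginals. For $k\ge2$ these marginals vary in at least $\binom n2$ dimensions, while $r$-mixtures on $T$ have only $O(n)$ parameters.

## 5. Supports and the Number of Classes

We now prepare the counterexample by proving lower bounds that hold for all trees at once. The method is that of rectangle covers and fooling sets from the study of non-negative rank [Yan91]. Here each class may have its own tree, so the splits must be chosen separately for each class.

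From now on $\kappa\ge4$, and the states form the group $\mathbb Z_\kappa$. The taxa will be vertices of auxiliary directed paths and cycles. The *step* of a pattern $x$ on an edge $v\to w$ of such a path or cycle is $x_w-x_v$. A pattern is *admissible* on a path or cycle if all its steps there are 0 or 1.

Our paths and cycles are divided into *segments* of $\kappa$ edges, whose end vertices are called *checkpoints*. Suppose we are given states at the two ends of a segment, and $\epsilon\in\{0,1\}$. The *$\epsilon$-filling* is the unique pattern on the segment with those end states whose first step is $\epsilon$ and whose other $\kappa-1$ steps have the form $1,\dots,1,0,\dots,0$.

A segment is *crossed* by a split of the taxa if one of its edges has ends on opposite sides. In each crossed segment we fix one such edge. A filling *passes* a rectangle $R$ if it agrees with some pattern of $R$ at both ends of that edge.

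**Lemma 9.** *Let a segment be crossed by a split, and let $R$ be a rectangle for that split whose patterns are admissible on the segment. Fix $\epsilon$. If the two end states are independent and uniform, then the $\epsilon$-filling passes $R$ with probability at most $1/\kappa$.*

*Proof.* Adding a constant to both end states adds it to the whole filling. As the constant varies, the states on the chosen edge run through the pairs $(s,s+\Delta)$ with $s\in\mathbb Z_\kappa$, where $\Delta\in\{0,1\}$ is fixed.

Suppose two of these pairs, with $s\ne s'$, occur in $R$. Since $R$ is a rectangle, $(s,s'+\Delta)$ and $(s',s+\Delta)$ occur as well. Then $\Delta+(s'-s)$ and $\Delta-(s'-s)$ both equal $1-\Delta$. This forces $s'-s=\pm1$ and $2(s'-s)=0$, which is impossible for $\kappa\geq 4$. □

We will use the lemma together with a simple observation. Given four consecutive checkpoints $w_1,w_2,w_3,w_4$, any tree has an edge that separates two of them from the other two. For the split of that edge, one of the following holds:
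$$\text{the segments } w_1w_2 \text{ and } w_3w_4 \text{ are both crossed;}\quad\text{or}\quad\text{the split induces } w_1w_2\,|\,w_3w_4.\tag{6}$$

By a *random pattern* on a cycle we mean independent uniform states at its checkpoints, with the 0-filling on every segment. Such a pattern is always admissible.

**Lemma 10.** *Let $P$ be a tree array whose taxa include a cycle of at least four segments, and whose support is admissible on that cycle. There are four taxa of the cycle such that a random pattern agrees on all four with some pattern in the support of $P$ with probability at most $1/\kappa$.*

*Proof.* Choose a split as in (6). In the second alternative, the segment $w_2w_3$ is crossed, and so is a segment of the arc returning from $w_4$ to $w_1$. In either case there are two crossed segments with no common checkpoint. Their fillings are independent, so both pass a given rectangle with probability at most $\kappa^{-2}$. The support is a union of at most $\kappa$ rectangles. We may therefore take the ends of the two chosen edges. □

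Now fix $m\ge1$ and a path of $6m-5$ segments, which has at most $6\kappa m$ taxa. *Mark* the first edge of each of the segments numbered $1,7,\dots,6m-5$.

Let $C$ be the permutation matrix with $C(s,s+1)=1$, and define an array on the path by
$$F(x)=\prod_{v\to w}(I+2C)(x_v,x_w).$$
Define $F'$ in the same way, but with $I$ on the $m$ marked edges. Then $F-F'$ is non-negative. Its support consists of the admissible patterns with step 1 on at least one marked edge.

**Proposition 11.** *There is a $\theta\in(0,1)$ such that $F-\theta F'$ is not a sum of fewer than $m$ tree arrays, on any trees.*

*Proof.* By the compactness in Lemma 1(a), it suffices to prove the claim for $\theta=1$.

Let $z$ assign independent uniform states to the checkpoints. For $1\le i\le m$, let $x(z,i)$ be the pattern with the 1-filling on the segment of the $i$th marked edge and the 0-filling elsewhere. Every $x(z,i)$ lies in the support of $F-F'$. So it is enough to show that if a tree array has support $\Omega$ contained in that of $F-F'$, then
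$$\sum_{i=1}^m\Pr[x(z,i)\in\Omega]\le1.$$

A *run* is a set $\Pi$ of consecutive marked edges. Its *span* is the subpath from the start of the first of their segments to the end of the last. We prove by induction on $|\Pi|$ that, with $z$ fixed arbitrarily outside the span,
$$\sum_{i\in\Pi}\Pr[x(z,i)\in\Omega]\le1.\tag{7}$$
This is trivial when $|\Pi|=1$.

Otherwise, divide $\Pi$ into a left run $\Pi'$ and a right run $\Pi''$, both non-empty. Exactly four checkpoints $w_1,\dots,w_4$ lie strictly between their spans. Choose a split as in (6), and write $\Omega$ as a union of at most $\kappa$ rectangles for it. There are two cases.

*Case 1: the span of $\Pi$ contains two crossed segments with no common checkpoint, one of which lies between $w_1$ and $w_4$.*

If $x(z,i)\in\Omega$, then its fillings of these two segments pass a common rectangle. By Lemma 9, this event has probability at most $\kappa\cdot\kappa^{-2}=1/\kappa$. For each $i$, it depends only on the four checkpoints of the two segments.

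At most one marked edge has a segment containing one of those four checkpoints. It contributes at most $1/\kappa$ to (7). For all other $i\in\Pi$ the event is the same, and these $i$ form at most three runs whose spans avoid the four checkpoints. For each such run, condition on all checkpoints outside its span and apply the inductive hypothesis. This shows that the run contributes at most $1/\kappa$. The total is at most $4/\kappa\le1$.

*Case 2: there is no such pair of segments.*

Then the split induces $w_1w_2|w_3w_4$, so the segment $w_2w_3$ is crossed. No segment in the span of $\Pi$ before $w_1$ or after $w_4$ is crossed. Hence the span of $\Pi'$ lies wholly on one side of the split, and the span of $\Pi''$ lies wholly on the other.

Suppose a rectangle contains $x(z',i')$ and $x(z'',i'')$, where $i'\in\Pi'$, $i''\in\Pi''$, and $z',z''$ take the fixed values outside the span of $\Pi$. It then contains the pattern that follows $x(z'',i'')$ on the side of $\Pi'$, and $x(z',i')$ on the side of $\Pi''$. That pattern has step 0 on every marked edge of $\Pi$. It also has step 0 on the other marked edges, where the two original patterns coincide. This contradicts the assumption on $\Omega$.

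Thus each rectangle receives contributions from only one of $\Pi'$ and $\Pi''$. A contribution also requires the 0-filling of $w_2w_3$ to pass the rectangle. This event has probability at most $1/\kappa$, and depends on no checkpoint in the span of either run. Conditioning and induction show that the rectangle contributes at most $1/\kappa$. Summing over the rectangles proves (7). □

## 6. $k$-tets and Incompatible Trees

**Theorem 12.** *Let $\kappa\ge4$, let $m,c\ge1$, and let $k\ge6\kappa m+4cm\kappa^c$. There is a probability distribution $X$ on more than $k$ taxa with the following properties.*

*(a) $X$ is a regular $m\kappa^c$-mixture on a tree.*

*(b) Every $k$-tet marginal of $X$ is a regular $r$-mixture on some tree, where*
$$r=m+2(\kappa+\kappa^2+\cdots+\kappa^c).$$

*(c) No sum of fewer than $m\kappa^c$ tree arrays, on any trees, has the same $k$-tet marginals as $X$.*

Taking $\kappa=4$, $m=3$ and $c=1$ gives the DNA example of the introduction. More generally, we have the following.

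**Corollary 13.** *Let $\kappa\ge4$ and $r\ge2\kappa+3$. For every sufficiently large $k$, there is a regular mixture $X$ on a tree such that each $k$-tet marginal of $X$ is a regular $r$-mixture on some tree, while every mixture of general Markov distributions with these marginals has more than*
$$\max\Big\{r,\ \frac{r^2}{11\kappa}\Big\}$$
*classes. The classes of the latter mixture may have different trees and arbitrary stochastic parameters.*

*Proof.* If $r\le11\kappa$, the maximum is $r$. Take $c=1$ and $m=r-2\kappa$. Then
$$m\kappa-r=(\kappa-1)r-2\kappa^2\ge\kappa-3>0.$$

If $r>11\kappa$, let $c$ be the largest integer with $2(\kappa+\cdots+\kappa^c)\le r/2$, and put $m=r-2(\kappa+\cdots+\kappa^c)\ge r/2$. Maximality gives $r/2<\frac83\kappa^{c+1}$. Hence $m\kappa^c>3r^2/(32\kappa)>r^2/(11\kappa)$. □

*Proof of Theorem 12.* Take the path and the number $\theta$ of Proposition 11. For $\eta\ge0$, put
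$$I_\eta=I+\eta J,\qquad M_\eta=I+2C+2\eta J.$$
For $0\le\gamma\le1$, the matrix $M_\eta-\gamma I_\eta$ is circulant. It has a positive eigenvalue on the all-ones vector, and its other eigenvalues have the form $1-\gamma+2\omega$ with $|\omega|=1$. So it is non-singular, as is $I_\eta$. All these matrices are positive when $\eta>0$.

Let $\sigma=\theta^{1/(2c)}$. The matrix $M_0/3$ is doubly stochastic, irreducible and aperiodic, so its powers tend to $J/\kappa$. Choose $\ell$ so that all entries of $\kappa(M_0/3)^\ell$ lie strictly between $\sigma$ and $1/\sigma$. Put
$$A=M_\eta^{\ell},\qquad H=\sigma(3+2\kappa\eta)^\ell J/\kappa.$$
The normalization $A/(3+2\kappa\eta)^\ell$ is a convex combination of $(M_0/3)^\ell$ and $J/\kappa$. Hence, for every $\eta\geq 0$,
$$A-H\quad\text{and}\quad H-\sigma^2A\quad\text{are positive.}\tag{8}$$

*The construction.* Take $c$ disjoint directed cycles, each of $(k+1)\ell$ segments. Join the first vertex of the path, by an edge called a *bridge*, to one vertex of each cycle. The taxa are the vertices of this graph. Place $M_\eta$ on the edges of the path and the cycles, and $I+J$ on the bridges.

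Now make each vertex internal by attaching a new leaf that carries its taxon. Then expand each vertex of valence greater than 3 into a tree with vertices of valence 3. Place $I_\eta$ on all new edges. Formula (1) makes sense on the resulting graph, and gives an array $N_\eta$. Let $N'_\eta$ be the array obtained when the marked edges carry $I_\eta$ instead of $M_\eta$, and set
$$X^\eta=N_\eta-\theta N'_\eta.$$
The distribution $X$ will be the normalization of $X^\eta$ for a small $\eta>0$.

A positive rank-one matrix on an edge amounts to deleting that edge and placing positive weights at its ends. Suppose, then, that one edge of each cycle carries such a matrix, and that all other edges carry positive non-singular matrices. The array is then regular, on a tree that depends only on which edges were deleted. We combine this observation with the telescoping identity
$$D^{\otimes p}-E^{\otimes p}=\sum_{j=1}^pD^{\otimes(j-1)}\otimes(D-E)\otimes E^{\otimes(p-j)}.\tag{9}$$

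*Proof of (a).* Let $\eta>0$. The array is multilinear in the edge matrices. Apply (9) on the marked edges, with $D=M_\eta$ and $E=\theta^{1/m}I_\eta$. This gives $m$ terms whose matrices are all positive and non-singular. Splitting the matrix on one fixed edge of each cycle by Lemma 1(d) then gives $m\kappa^c$ regular arrays on one tree.

*Proof of (b).* Let $\eta>0$, and let $K$ be a $k$-tet. Each cycle contains an arc of $\ell$ edges whose inner vertices avoid both $K$ and the bridge. Summing over the taxa at these inner vertices replaces each arc by a single edge carrying $A$, up to a positive constant factor.

The resulting marginal depends linearly on the tensor placed on these $c$ edges and the $m$ marked edges. Since $\theta=\sigma^{2c}$, this tensor is
$$\begin{aligned}A^{\otimes c}\otimes\big(M_\eta^{\otimes m}-\theta I_\eta^{\otimes m}\big)={}&\big(A^{\otimes c}-H^{\otimes c}\big)\otimes M_\eta^{\otimes m}\\&+H^{\otimes c}\otimes\big(M_\eta^{\otimes m}-I_\eta^{\otimes m}\big)\\&+\big(H^{\otimes c}-(\sigma^2A)^{\otimes c}\big)\otimes I_\eta^{\otimes m}.\end{aligned}$$
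The matrix $H$ is positive of rank one. By (9), the middle term therefore gives $m$ regular arrays. For the other two terms, (9) gives
$$A^{\otimes c}-H^{\otimes c}=\sum_{j=1}^cA^{\otimes(j-1)}\otimes(A-H)\otimes H^{\otimes(c-j)},$$
$$H^{\otimes c}-(\sigma^2A)^{\otimes c}=\sum_{j=1}^c(\sigma^2A)^{\otimes(j-1)}\otimes(H-\sigma^2A)\otimes H^{\otimes(c-j)}.$$
By (8) and Lemma 1(d), the $j$th summand in each line is a sum of $\kappa^j$ tensor products of positive rank-one matrices.

Altogether we obtain $m+2(\kappa+\cdots+\kappa^c)$ regular arrays, all on the tree obtained by deleting the arcs. Marginalizing further to $K$ proves (b).

*Proof of (c).* We first treat $\eta=0$. In that case the new edges carry identity matrices. So $X^0$ is the product of $F-\theta F'$ on the path, the entries of $I+2C$ along the cycles, and the positive entries of $I+J$ on the bridges.

Suppose $Y=P_1+\cdots+P_q$ is a sum of $q<m\kappa^c$ tree arrays with the same $k$-tet marginals as $X^0$. The marginals on pairs of adjacent taxa show that the support of every $P_j$ is admissible on the cycles. For each $P_j$ and each cycle, take the four taxa given by Lemma 10. Let $S$ be the union of all these sets, so that $|S|\le4cq$.

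Choose independent random patterns on the $c$ cycles, and denote them jointly by $y$. Say that $P_j$ *survives* if some pattern in its support agrees with $y$ on $S$. Survival requires $c$ independent events, each of probability at most $1/\kappa$. The expected number of survivors is thus at most $q\kappa^{-c}<m$. Fix a $y$ with fewer than $m$ survivors.

Marginalize $Y$ to the union of $S$ and the path, and then fix the states on $S$ to those of $y$. The result is a sum of fewer than $m$ tree arrays on the path. At most $k$ taxa are involved, so the same operations applied to $X^0$ give the same result.

That result is $F-\theta F'$ multiplied by a function of the state at the first vertex of the path. This function is positive, because $y$ is admissible and the bridge matrices are positive. Dividing by it expresses $F-\theta F'$ as a sum of fewer than $m$ tree arrays, contrary to Proposition 11.

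Finally, consider all distributions on our taxa that are sums of fewer than $m\kappa^c$ tree arrays. Their families of $k$-tet marginals form a compact set. We have shown that the family belonging to the normalization of $X^0$ lies outside this set. By continuity, the same holds for $X^\eta$ when $\eta>0$ is small. □

## 7. Geometric Viewpoint

Let $\mathcal M_r(T)$ denote the set of regular $r$-mixtures on $T$. Let $\mu$ be the linear map sending an array to its family of $k$-tet marginals. For $n\geq k\ge k(r)$, Theorem 6 says that $\mu$ is injective on $\mathcal M_r(T)$ and that
$$\mu\big(\mathcal M_r(T)\big)=\operatorname{im}\mu\ \cap\ \prod_K\mathcal M_r(T_K).\tag{10}$$
Each factor on the right is semialgebraic, by the Tarski–Seidenberg theorem, and only finitely many factors occur up to relabeling. For fixed $r$, $k$ and $\kappa$, the left side is therefore described by $O(n^k)$ polynomial equalities and inequalities, taken from a list that does not depend on $n$ or $T$.

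On a given tree, the number of classes is also a local quantity. Suppose $X\in\mathcal M_q(T)$ and $n\ge k(q)$. Let $r\leq q$ be the largest number of regular classes required on $T_K$ by any $k(q)$-tet marginal $X_K$. Theorem 6 produces a regular $r$-mixture on $T$ with the same marginals. Its uniqueness statement, applied with $q$ classes, shows that this mixture is $X$.

Corollary 13 shows that, for $\kappa\ge4$, $r\ge2\kappa+3$ and large $k$, the identity (10) can fail when each model in it is replaced by its union over all trees. Moreover, every $k$-tet marginal of the example is the marginal of some $n$-taxon regular $r$-mixture, since edges can be subdivided as in the proof of Lemma 1(d) and new leaves attached. The example therefore satisfies every necessary condition, polynomial or otherwise, that concerns one $k$-tet at a time. To reject it, a $k$-tet method must compare different $k$-tets with one another.

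Three questions remain. We have not decided the unknown-tree problem for mixtures with $\kappa\le3$, or with $2\le r\le2\kappa+2$. For fixed $\kappa$, the best value of $k(r)$ in Theorem 6 is located only between $\log_\kappa r$ and $2^{O(r^6)}$. Lastly, regular $r$-class fits on all sufficiently large $k$-tets might still guarantee a global fit with a number of classes bounded in terms of $r$ and $\kappa$. For $\kappa\geq 4$, Corollary 13 shows that any such bound must be at least quadratic in $r$.
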